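# Axis Sorting: One Sweep Gives Near-Logarithmic Tensor Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting a tensor once along each axis is a cheap substitute for sorting all of its entries. It lowers the tensorization error of LLM weights in experiments, but the theory of full sorting does not cover it. We analyze it for tensors with $L$ independent uniform or Gaussian entries. For every shape, the mean output has a tensor train approximation of rank $r$ with error $O(e^{-cr/\log r})$. For a fixed axis size, the random output has an error floor of exact order $L^{-\alpha}$, which is reached at rank $O(\log L\log\log L)$. For uniform entries, rank $\Omega(\log L)$ is necessary. With binary axes, $0.5<\alpha<0.558$, and the permutation has entropy $(1-\frac1{2\ln 2})\log_2L+O(1)$ bits per entry, asymptotically 44% below its raw size.

## 1 Introduction

Tensor networks compress an array when its unfoldings are close to low rank (Oseledets, 2011), and this depends on where the entries are placed. EinSort (Koike-Akino et al., 2026) exploits this by sorting before decomposing. Its authors prove that a fully sorted uniform matrix is asymptotically of rank at most 3, and that row sorting gives rank 1. Both proofs use the classical law of order statistics.

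Because a full sort is expensive to store, their Appendix C also tests **sequential axis sorting**. A vector is folded into a $2\times\cdots\times2$ tensor, and each axis is sorted once. This costs 5 bits per weight at length 1024 and lowers the measured error more than tenfold. However, the output is only partly ordered, and no theorem is given for it. We ask what tensor this sweep produces, what rank it needs, and how much memory its permutation requires.

We make four contributions. (1) We prove an almost exponential rank bound for the mean output, with constants independent of the tensor shape. (2) We determine the permutation entropy up to $O(1)$ bits per entry. (3) We show that the fluctuations follow a power law, with the same exponent for uniform and Gaussian entries. (4) We prove lower bounds which, for uniform entries, determine the rank needed to reach this floor up to a $\log\log L$ factor.

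## 2 Tensorizing by axis sorting

### 2.1 Sequential axis sorting

Let $X$ have shape $d_1\times\cdots\times d_m$, with $m\ge2$, $d_k\ge2$ and $L=\prod_kd_k$. Its entries are i.i.d., either uniform on $[0,1]$ or standard Gaussian. The sorted tensor $S$ is computed as follows:

```python
S = X
for k in range(m):
    S = S.sort(dim=k).values
```

Let $\Pi$ be the resulting permutation of entries, and let $\mu=\mathbb ES$. For a $2\times2$ uniform tensor, the means after axis sorting and after full sorting are
$$
\mu=\frac1{15}\begin{bmatrix}3&7\\8&12\end{bmatrix},\qquad
\mu_{\rm full}=\frac1{15}\begin{bmatrix}3&6\\9&12\end{bmatrix}.
$$
The second is an arithmetic progression at every size. As binary axes are added, the first approaches the fractal threshold function of polar codes (Appendix A).

A tensor has tensor train (TT) rank at most $r$ if every unfolding that separates the first $k$ axes from the rest has rank at most $r$. With the Frobenius norm, define
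$$
\mathcal E_r(T)=\frac1L\min_{\operatorname{rank}_{\rm TT}Y\le r}\|T-Y\|^2,
\qquad V=\frac1L\,\mathbb E\|S-\mu\|^2 .
$$
Logarithms and entropies use base $e$ unless stated otherwise.

### 2.2 Rank reduction

Although $\mu$ is fractal, it is highly compressible.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for every shape and every $r\ge2$,*
$$
\mathcal E_r(\mu)\le Ce^{-cr/\log r},\qquad V\le C(0.88)^m .
$$
*Consequently, $\mathbb E\,\mathcal E_r(S)\le V+Ce^{-cr/\log r}$.*

The proof is in Appendix B.2. The distribution function of a uniform order statistic is a polynomial whose critical values lie in $\{0,1\}$. This lets us continue all the quantile functions of $S$ analytically to one common domain, however many axes are sorted.

From here on, every axis has a fixed size $d$, so $L=d^m$. Constants $c,C>0$ may depend on $d$ only, and may change between occurrences.

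### 2.3 Permutation memory

Recording every local sort costs $(m/d)\log_2d!$ bits per entry. This record is redundant. Put
$$
\kappa=\kappa_d=\log d-\frac{d-1}2+\frac1d\sum_{j=0}^{d-1}\log\binom{d-1}{j}.
$$

**Theorem 2.2.** *The Shannon entropy of the permutation satisfies*
$$
\kappa m\le H(\Pi)/L\le\kappa m+C .
$$

See Appendix B.3. For $d=2$ we have $\kappa/\log2=0.27865\ldots$, against a raw cost of $0.5$ bits per entry and axis. Each comparison is a fair coin on its own, yet jointly the comparisons carry about $0.557$ bits each as $m\to\infty$.

### 2.4 Error floor

We next determine the size of the fluctuations. Let $\bar\alpha=2\kappa/\log d$.

**Theorem 2.3.** *There is an exponent $\alpha=\alpha_d$, the same for both input laws, such that $0<\alpha\le\bar\alpha<1$ and*
$$
cL^{-\alpha}\le V\le CL^{-\alpha}.
$$
*For binary axes, $1/2<\alpha_2\le2-\log_2e<0.558$.*

Cores fitted to $S$ might absorb part of these fluctuations. The next theorem shows that this requires polynomial rank.

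**Theorem 2.4.** *Let $m$ be sufficiently large. With probability at least $1-C/L$, statements (a) and (b) hold for all $r\ge2$.*

*(a) For both input laws,*
$$
\sqrt V-\frac{Cmr}{\sqrt L}\le\sqrt{\mathcal E_r(S)}\le\sqrt V+C\sqrt{\frac mL}+Ce^{-cr/\log r}.
$$

*(b) For uniform entries and $r\le cL^{(1-\alpha)/2}/m$,*
$$
\mathcal E_r(S)\ge c\,(L^{-\alpha}+e^{-Cr}).
$$

*(c) For both laws and every $r\le\sqrt L/m$, we have $\mathbb E\,\mathcal E_r(S)\ge cL^{-\bar\alpha}$.*

The proofs are in Appendices B.4–B.6. By (a), $\mathcal E_r(S)=(1+o(1))V$ whenever
$$
C\log L\log\log L\le r=o\big(L^{(1-\alpha)/2}/\log L\big).
$$
By (b), error $O(V)$ requires rank at least $c\log L$ for uniform entries. In particular, no bounded TT rank gives vanishing error, in contrast with full sorting.

### 2.5 Row-wise axis sorting

The EinSort experiment applies the sweep to each row of a matrix and then truncates the SVD. In that setting the floor is reached at rank one.

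**Corollary 2.5.** *Let $W$ have $M\ge L$ independent rows, each a flattened copy of $S$. If $m\to\infty$ and $1\le r=o(L^{1-\alpha})$, the best rank-$r$ approximation of $W$ has mean squared error $(1+o(1))V$ in probability.*

See Appendix B.7.

## 3 Comparisons

Table 1 compares orderings of $L=2^m$ uniform entries. The first two rows use the average variance $1/(6(n+1))$ of $n$ uniform order statistics.

*Table 1. Permutation memory and mean squared fluctuation.*

| Ordering | Bits per entry, up to $O(1)$ | Order of fluctuation |
|---|---|---|
| Full sort | $m$ | $L^{-1}$ |
| Row sort, rows of length $\sqrt L$ | $0.5\,m$ | $L^{-1/2}$ |
| Binary axis sort, raw | $0.5\,m$ | $L^{-\alpha_2}$ |
| Binary axis sort, entropy coded | $0.27865\ldots m$ | $L^{-\alpha_2}$ |

Since $\alpha_2>1/2$, axis sorting beats row sorting by a power of $L$ at the same raw memory. A scalar quantizer with the memory of the last row has error of order $L^{-\bar\alpha}$. Thus entropy-coded axis sorting comes within $0.058$ of the quantizer's exponent, and does not exceed it.

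## 4 Conclusion

One sweep of axis sorting turns a random tensor into a deterministic tensor of near-logarithmic rank, plus noise that moderate ranks cannot fit. We found the order of this noise and the leading term of the permutation entropy. The gap between $e^{-Cr}$ and $e^{-cr/\log r}$ remains open.

## Impact Statement

This is a theoretical study of a compression method. We foresee no specific societal risk.

## A Related work

### A.1 Index ordering

Gleich (2024) shows that reorganizing entries can greatly improve SVD approximation. The closest work is Koike-Akino et al. (2026), from which we take the algorithm and the random model. To our knowledge, neither the TT rank of the output nor the entropy of the permutation has been determined before.

### A.2 Tournaments and polarization

Binary axis sorting is the butterfly tournament of Leighton and Plaxton (1998), who showed that it ranks most players approximately. Thresholding its entries gives the erasure recursion of polar codes (Arıkan, 2009). Geiger (2015) studies the limiting threshold function, and Bastani Parizi and Telatar (2013) study correlations between erasure events.

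The inverse maps used below, their invariant uniform law, and the constant $\kappa_2$ as a contraction rate appear in Hassani et al. (2010, 2014). Test functions for bounding polarization rates also come from that literature. Its scaling exponent concerns the first moment of the threshold widths, whereas $\alpha$ concerns the second.

### A.3 Analytic tools

The polynomials $f_j$ below are dynamical Belyi maps (Anderson et al., 2018). Polynomial approximation and geometric meshes are established routes to TT bounds (Kazeev and Schwab, 2018; Shi and Townsend, 2018). Lemma B.1 is a form of the real Koebe principle (de Melo and van Strien, 1993). The inequality $\ell_j\le1$ in Lemma B.2 is due to Moore and Shannon (1956). The nets in Appendix B.6 follow Rauhut et al. (2017).

## B Theoretical analysis

### B.1 Iterated order statistics

Let $U$ be uniform on $(0,1)$, let $Q$ be the input quantile function, and put $\rho(t)=t(1-t)$. Both input laws satisfy $1\le Q'\le C/\rho$.

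For an axis of size $d$ and $1\le j\le d$, let
$$
f_j(x)=\mathbb P(\operatorname{Bin}(d,x)\ge j),\qquad
f_j'(x)=d\binom{d-1}{j-1}x^{j-1}(1-x)^{d-j}.
$$
Let $g_j$ be the inverse of $f_j$ on $[0,1]$. For a word $w=w_1\cdots w_k$ of indices on consecutive axes, put $g_w=g_{w_1}\circ\cdots\circ g_{w_k}$ and $f_w=g_w^{-1}$. We write $\mathbb E_w$ for the uniform average over words. Two facts are used throughout.

**(F1)** After $k$ axes are sorted, the entry at $(w,i_{k+1},\dots,i_m)$ has the law of $Q(g_w(U))$. It depends only on inputs whose indices end in $i_{k+1},\dots,i_m$. This follows by induction: each fiber of the next axis consists of independent copies of $Q(g_w(U))$, and the $j$-th smallest has the law of $Q(g_w(g_j(U)))$.

**(F2)** If $w$ is uniform and independent of $U$, then $g_w(U)$ is uniform. This follows from $\frac1d\sum_jf_j(x)=x$.

**Lemma B.1 (Distortion).** *For every word $w$ and all $s,t\in(0,1)$,*
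$$
g_w'(s)\ge\min(t,1-t)^2\,g_w'(t)\ge\rho(t)^2g_w'(t).
$$

*Proof.* Let $\mathsf Sf=(f''/f')'-\frac12(f''/f')^2$ be the Schwarzian derivative. The function $f_j''/f_j'=\frac{j-1}x-\frac{d-j}{1-x}$ is decreasing, so $\mathsf Sf_j\le0$. The rule $\mathsf S(f\circ g)=(\mathsf Sf\circ g)(g')^2+\mathsf Sg$ gives $\mathsf Sg_j\ge0$, and then $\mathsf Sg_w\ge0$.

Hence $\phi=(g_w')^{-1/2}$ satisfies $\phi''=-\frac12\phi\,\mathsf Sg_w\le0$. A positive concave function on $(0,1)$ obeys $\phi(t)\ge\min(t,1-t)\phi(s)$. ∎

The derivative of $g_w$ in the coordinate $\log\frac t{1-t}$ is
$$
\ell_w(t)=\frac{\rho(t)\,g_w'(t)}{\rho(g_w(t))},\qquad\text{with}\qquad \ell_{wv}(t)=\ell_w(g_v(t))\,\ell_v(t).
$$
For words on the first $k$ axes, put
$$
G_k=\sup_t\mathbb E_w\ell_w(t)^2,\qquad V_k=\mathbb E_w\operatorname{Var}Q(g_w(U)).
$$
By (F1), $V=V_m$.

**Lemma B.2 (Contraction).** *For every $d\ge2$, the function $\psi=\frac1d\sum_j\ell_j^2$ is at most $0.88$. At both endpoints it tends to $\beta_d=\frac1d\sum_{j=1}^dj^{-2}$. Moreover, $G_k\le(0.88)^k$ and $V_k\le CG_k$, with $C$ absolute.*

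*Proof.* Let $x=g_j(t)$ and $B\sim\operatorname{Bin}(d,x)$. The identity $\rho(x)f_j'(x)=\operatorname{Cov}(B,1_{B\ge j})$ gives
$$
1/\ell_j(t)=\mathbb E[B\mid B\ge j]-\mathbb E[B\mid B<j]\ge1. \tag{1}
$$
This difference tends to $j$ as $t\to0$, and to $d+1-j$ as $t\to1$. That proves the endpoint limits.

Write $p_i=\mathbb P(B=i)$. For $2\le j\le d-1$,
$$
\frac{p_{j+1}}{p_j}\cdot\frac{p_{j-2}}{p_{j-1}}=\frac{j-1}{j+1}\cdot\frac{d-j}{d-j+2}\ge\frac19 .
$$
One ratio on the left is therefore at least $1/3$. So either $\mathbb P(B>j\mid B\ge j)$ or $\mathbb P(B<j-1\mid B<j)$ is at least $1/4$, and (1) gives $\ell_j\le4/5$. For $d\ge3$ this yields $\psi\le(2+0.64(d-2))/d\le0.88$. For $d=2$, direct calculation gives
$$
\ell_1(t)=\tfrac12(1+\sqrt{1-t}),\qquad\ell_2(t)=\tfrac12(1+\sqrt t), \tag{2}
$$
so $\psi\le(3+2\sqrt2)/8<0.88$. The chain rule now bounds $G_k$.

Finally, $(Q\circ g_w)'\le C\ell_w/\rho$. By Minkowski's inequality,
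$$
\mathbb E_w\big(Q(g_w(t))-Q(g_w(\tfrac12))\big)^2\le CG_k\log^2\frac t{1-t}.
$$
Integrating over $t$ gives $V_k\le CG_k$. ∎

### B.2 Proof of Theorem 2.1

Lemma B.2 gives the bound on $V$. For the rank bound we use three known results.

- **Coverings** (Nevanlinna, 1970). A nonconstant entire function is a covering map over any domain that contains none of its critical or asymptotic values.
- **Schottky's theorem** (Ahlfors, 1938). If $F$ is holomorphic on the unit disc and omits $0$ and $1$, then $\log|F(z)|\le\frac{1+|z|}{1-|z|}(7+\log^+|F(0)|)$.
- **TT-SVD** (Oseledets, 2011). If the $k$-th unfolding has a rank-$r$ approximation with squared error $\varepsilon_k$ for each $k$, then some tensor of TT rank at most $r$ has squared error at most $\sum_k\varepsilon_k$.

**Analytic continuation.** Let $\Omega=\mathbb C\setminus\{0,1\}$ and $\mathbb H=\{\operatorname{Re}z>0\}$. Let $t(z)$ be either $e^{-z}$ or $1-e^{-z}$. Both map $\mathbb H$ into $\Omega$.

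Each $f_j$ fixes $0$ and $1$ and has no critical point elsewhere. So it is a covering over $\Omega$, and $f_j^{-1}(\Omega)\subset\Omega$. As $\mathbb H$ is simply connected, we can lift $t(z)$ through $f_{w_k},\dots,f_{w_1}$ in turn, always choosing the value in $(0,1)$ at $z=1$. This extends $y\mapsto g_w(t(y))$ from $y>0$ to a holomorphic map $\mathbb H\to\Omega$.

For Gaussian entries we lift once more, through the Gaussian distribution function $\Phi$. It is entire and has no critical point. It satisfies $\Phi(-z)=1-\Phi(z)$, and
$$
1-\Phi(z)\sim\frac{e^{-z^2/2}}{\sqrt{2\pi}\,z}\qquad\text{as }|z|\to\infty,\ \operatorname{Re}z\ge0 .
$$
Suppose that $\Phi$ had a limit in $\Omega$ along a curve to infinity. The curve would eventually avoid the imaginary axis, so by symmetry we may take it in $\mathbb H$. Then $z^2/2+\log z$ would converge along it, which is impossible. Thus $\Phi$ is a covering over $\Omega$. The lift omits $\Phi^{-1}(\{0,1\})$, which is infinite by Picard's theorem.

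For both laws, $F_w(y)=Q(g_w(t(y)))$ therefore extends holomorphically to $\mathbb H$. It omits two values that depend on neither $w$ nor the shape.

**A common approximation space.** Let $a>0$, $y\in[a,2a]$ and $|z-3a/2|\le a$. By scaling and compactness, $|z-y|/|z+y|$ is at most an absolute constant below $1$. Schottky's theorem gives
$$
|F_w(z)|\le C(1+|F_w(y)|)^K
$$
with $C,K$ absolute. By Cauchy's estimate, the Taylor polynomial of degree less than $p$ at $3a/2$ has error at most $C2^{-p}(1+|F_w(y)|)^K$ at $y$.

Fix $p\ge2$. Use these polynomials for $a=2^i\log2$, $0\le i<\lceil\log_2p\rceil$, and for both choices of $t(z)$. The pieces cover $[2^{-p},1-2^{-p}]$. On the uncovered set, use zero. The resulting functions $P_w$ lie in a space of dimension $2p\lceil\log_2p\rceil$ that does not depend on $w$.

By (F2), $Q(g_w(U))$ has the input law when $w$ is uniform, so its moments are absolute constants. Using Cauchy–Schwarz on the uncovered set, we obtain
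$$
\mathbb E_w\int_0^1(Q\circ g_w-P_w)^2\le C4^{-p}+C2^{-p/2}. \tag{3}
$$

**Tensor train.** Choose $p\ge cr/\log r$ with $2p\lceil\log_2p\rceil\le r$. Bounded $r$ is handled by enlarging $C$.

At the $k$-th cut, (F1) gives $\mu_{wv}=\mathbb E\,Q(g_w(g_v(U)))$. The matrix with entries $\mathbb E\,P_w(g_v(U))$ has rank at most $r$. By Jensen's inequality and (F2), its mean squared distance from $\mu$ is bounded by (3). Replacing $P_w$ by the constant $\int_0^1Q\circ g_w$ gives a rank-one matrix with error at most $V_k$. Hence TT-SVD yields
$$
\mathcal E_r(\mu)\le C\sum_{k\ge1}\min\big(2^{-p/2},0.88^k\big)\le C2^{-p/4}.
$$
The last assertion follows from $\mathbb E\|S-Y\|^2=LV+\|\mu-Y\|^2$ for deterministic $Y$. ∎

### B.3 Proof of Theorem 2.2

The law of $\Pi$ is the same for both inputs, so take them uniform. Write $h$ for differential entropy.

For fixed $x$, the numbers $f_j'(x)/d$ are the probabilities of $1+\operatorname{Bin}(d-1,x)$. Using $\int_0^1x\log x\,dx=-1/4$, we get $\frac1d\sum_j\int_0^1f_j'\log f_j'=\kappa$. A change of variables, the chain rule and (F2) then give
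$$
\mathbb E_w\int_0^1\log g_w'(t)\,dt=-\kappa|w| . \tag{4}
$$
Given $\Pi=\pi$, the tensor $X$ is uniform on a set of volume $\mathbb P(\Pi=\pi)$, and $S$ is a fixed rearrangement of it. Hence
$$
H(\Pi)=-h(X\mid\Pi)=-h(S\mid\Pi). \tag{5}
$$

**Lower bound.** We have $h(S\mid\Pi)\le\sum_bh(S_b)$ and $h(S_b)=\int_0^1\log g_b'$. Equations (4) and (5) give $H(\Pi)\ge\kappa mL$.

**Upper bound.** Let $J_i$ be the set of values of $X_i$ that give the same $\Pi$ when the other inputs $X_{-i}$ are fixed. Conditioning reduces entropy, so
$$
h(X\mid\Pi)\ge\sum_ih(X_i\mid\Pi,X_{-i})=\sum_i\mathbb E\log|J_i| . \tag{6}
$$
Fix $i$. Let $b=b_1\cdots b_m$ be the final position of $X_i$, and put $T_k=f_{b_1\cdots b_k}(X_i)$, with $T_0=X_i$.

We claim that $b_1\cdots b_k$ and $T_k$ are independent and uniform. Assume this for $k-1$, and write $w=b_1\cdots b_{k-1}$. At step $k$, the other entries in the fiber of $X_i$ come from input blocks disjoint from the block that determines $(X_i,w)$. So, given $w$, the map $f_w$ turns the fiber into $d$ independent uniform variables, one of which is $T_{k-1}$. Its rank $b_k$ is uniform. Given that rank, it has distribution function $f_{b_k}$. This proves the claim.

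Let $\xi_k$ be the distance from $T_{k-1}$ to the next larger of these variables, or to $1$ if there is none. It is a uniform spacing, with law $\operatorname{Beta}(1,d)$. Put
$$
\Delta_k=g_w(T_{k-1}+\xi_k)-g_w(T_{k-1}).
$$
Raising $X_i$ by less than $\min_k\Delta_k$ changes no comparison. Hence $|J_i|\ge\min_k\Delta_k$.

Write $b=wv$, so that $T_{k-1}=g_v(T_m)$. Lemma B.1 gives $\Delta_k\ge\xi_k\rho(T_{k-1})^2g_w'(T_{k-1})$. Since $g_v'\le\ell_v/\rho$,
$$
R_k:=\frac{g_b'(T_m)}{\Delta_k}\le\frac{\ell_v(T_m)}{\xi_k\,\rho(T_{k-1})^2\,\rho(T_m)} .
$$
By the claim and Lemma B.2, $\mathbb E\,\ell_v(T_m)^2\le(0.88)^{m-k}$. Also $\mathbb E\,\xi_k^{-1/4}$ and $\mathbb E\,\rho(U)^{-1/2}$ are finite constants. Hölder's inequality with four factors gives $\mathbb ER_k^{1/16}\le C(0.88)^{(m-k)/32}$. By Jensen's inequality,
$$
\mathbb E\log\max_kR_k\le16\log\sum_k\mathbb ER_k^{1/16}\le C .
$$
Thus $\mathbb E\log|J_i|\ge\mathbb E\log g_b'(T_m)-C=-\kappa m-C$. Equations (5) and (6) finish the proof. ∎

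### B.4 Proof of Theorem 2.3

We first show that contraction near the endpoints is stronger than typical contraction.

**Lemma B.3.** *For every $d\ge2$, we have $\beta_d<e^{-2\kappa_d}$.*

*Proof.* Put $u_d=de^{-2\kappa_d}$. We need $u_d>\sum_{j\le d}j^{-2}$. The first cases are
$$
u_2=\frac e2>\frac54,\qquad u_3=\frac{e^2}{3\cdot2^{2/3}}>\frac{49}{36},\qquad u_4=\frac{e^3}{12}>\frac{\pi^2}6 .
$$
Use $\prod_j\binom dj\big/\prod_j\binom{d-1}j=d^d/d!$ and $d!\ge\sqrt{2\pi d}\,(d/e)^d$. For $d\ge4$ they give
$$
(d+1)\log u_{d+1}-d\log u_d\ge\log\frac{2\pi d}{e(d+1)}>\log\frac{\pi^2}6 .
$$
By induction, $u_d>\pi^2/6$ for all $d\ge4$. ∎

Since $\beta_d>1/d$, the lemma also gives $\bar\alpha<1$.

**Supermultiplicativity.** Let $D_n=\mathbb E_{|w|=n}\,g_w'(1/2)^2$, so that $D_n\le G_n$. We have
$$
D_{n+k}\ge D_nD_k/16,\qquad D_k\ge e^{-8}e^{-2\kappa k}. \tag{7}
$$
The first bound follows from the chain rule and Lemma B.1 at $t=1/2$. For the second, integrate $\log g_w'(1/2)\ge\log g_w'(t)+2\log\rho(t)$ over $t$, and apply (4) and Jensen's inequality.

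**Removing the endpoints.** We show that $G_n\le CD_n$. Choose $\beta\in(\beta_d,e^{-2\kappa})$ and an interval $I=[\epsilon,1-\epsilon]$ outside which $\psi\le\beta$.

Let $t_0=t$ and $t_i=g_{j_i}(t_{i-1})$, with independent uniform letters $j_i$. Then
$$
\mathbb E_w\ell_w(t)^2=\mathbb E\prod_{i=1}^n\ell_{j_i}(t_{i-1})^2 .
$$
Paths that avoid $I$ contribute at most $\beta^n$. Split every other path at its first visit to $I$, at time $a$, and its last visit, at time $n-b$. The three segments obey the following bounds, uniformly in their starting points.

- The initial segment contributes at most $\beta^a$.
- The final segment contributes at most $\beta^{b-1}$.
- The middle word $u$ starts at some $s\in I$ and ends in $I$. By Lemma B.1, $\ell_u(s)\le Cg_u'(s)\le Cg_u'(1/2)$. So it contributes at most $CD_{n-a-b}$.

Summing over $a+b=k$ and using (7),
$$
G_n\le C\sum_{k=0}^n(k+1)\beta^kD_{n-k}\le CD_n\sum_{k\ge0}(k+1)(\beta e^{2\kappa})^k\le CD_n .
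$$

**The exponent.** The sequence $G_n$ is submultiplicative, and $D_n/16$ is supermultiplicative. Since they are comparable, Fekete's lemma gives a common growth rate $\lambda\in[e^{-2\kappa},0.88]$, with
$$
\lambda^n\le G_n\le CD_n\le16C\lambda^n .
$$
Lemma B.1 gives $(Q\circ g_w)'\ge g_w'(1/2)/4$, and hence $V\ge D_m/192$. Lemma B.2 gives $V\le CG_m$. So $V$ has order $\lambda^m=L^{-\alpha}$, where $\alpha=-\log\lambda/\log d\in(0,\bar\alpha]$. This number does not depend on $Q$.

**Binary axes.** Put $\eta(t)=1+t(1-t)$, $p=\sqrt{t(1-t)}$ and $s=\sqrt t+\sqrt{1-t}$. By concavity, $s=\sqrt{1+2p}\le\frac{25}{24}+\frac34p$. From (2),
$$
\frac12\sum_{j}\ell_j(t)^2\eta(g_j(t))=\frac{3+2s+ps+2p^2}8
\le\frac18\Big(\frac{61}{12}+\frac{61}{24}p+\frac{11}4p^2\Big)\le\frac{5.65}8\,\eta(t).
$$
The last step holds because $\frac{17}{30}-\frac{61}{24}p+\frac{29}{10}p^2$ has negative discriminant. Since $1\le\eta\le5/4$, iteration gives $\lambda\le0.70625<2^{-1/2}$. Hence $\alpha_2>1/2$. ∎

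### B.5 Rank lower bound

**Lemma B.4.** *For uniform entries and all $r\ge1$, we have $\mathcal E_r(\mu)+V\ge e^{-Cr}$.*

*Proof.* Let $N=C_1r$, where $C_1$ is a large integer constant. If $m\le3N$, Theorem 2.3 already gives $V\ge e^{-Cr}$. So assume $m>3N$.

For $0\le i\le r$, let the word $w_i$ consist of $2N-i$ letters $1$, then $N$ letters $d$, then $i$ letters $1$. Let $Y$ attain $\mathcal E_r(\mu)$. The rows $w_0,\dots,w_r$ of its $3N$-th unfolding are linearly dependent. So some unit vector $\gamma$ satisfies $\sum_i\gamma_id^{2N-i}Y_{w_iv}=0$ for every $v$. Put
$$
\Psi=\sum_i\gamma_id^{2N-i}g_{w_i}.
$$
By (F2), Cauchy–Schwarz and (F1),
$$
\int_0^1\Psi^2=\mathbb E_v\mathbb E\Big(\sum_i\gamma_id^{2N-i}\big(g_{w_iv}(U)-Y_{w_iv}\big)\Big)^2\le d^{7N}\big(\mathcal E_r(\mu)+V\big). \tag{8}
$$

We bound the left side from below by finding a Hankel matrix in these rows. Recall that $g_1(t)=1-(1-t)^{1/d}$ and $g_d(t)=t^{1/d}$. The function $\tau(a)=1-\exp(-d^{-a})$ satisfies $g_1(\tau(a))=\tau(a+1)$.

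For $z\in[N,2N]$, we have $-\log\tau(z)=z\log d+O(d^{-N})$. With $A_N=N\log d-\log\log d$, it follows that
$$
\Lambda(z):=-\log\big(1-\tau(z)^{d^{-N}}\big)=A_N-\log z+O(Nd^{-N}).
$$
Now $g_{w_i}(\tau(a))=1-\exp(-d^{i-2N}\Lambda(a+i))$. Hence, for $N\le a\le N+r+2$,
$$
d^{2N-i}g_{w_i}(\tau(a))=A_N-\log(a+i)+O(N^22^{-N}).
$$
For $a\in[N,N+1]$, taking differences gives
$$
\sum_{j=0}^r\gamma_j\big[\Psi(\tau(a+j))-\Psi(\tau(a+j+1))\big]
=\sum_{i,j}\gamma_i\gamma_j\log\frac{a+i+j+1}{a+i+j}+O(N^32^{-N}). \tag{9}
$$
With $P(x)=\sum_i\gamma_ix^i$, the double sum equals
$$
\int_0^1\!\!\int_0^1x^{a+u-1}P(x)^2\,dx\,du\ge(3/4)^{N+1}\int_{3/4}^1P^2\ge(3/4)^{N+1}C_0^{-r},
$$
where $C_0$ is absolute. For the last step, expand $P$ in the orthonormal Legendre polynomials of $[3/4,1]$, whose coefficients grow at most exponentially in the degree.

For $C_1$ large, (9) is therefore at least $2^{-N}$. Cauchy–Schwarz gives $\sum_{j=0}^{r+1}\Psi(\tau(a+j))^2\ge4^{-N-1}$. Integrate over $a\in[N,N+1]$, and use $|\tau'|\ge cd^{-2N}$ on $[N,2N]$. We get $\int_0^1\Psi^2\ge e^{-CN}$, and (8) completes the proof. ∎

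### B.6 Proof of Theorem 2.4

**Concentration.** Sorting a fiber is 1-Lipschitz in the Euclidean norm, and so is applying $\Phi$ entrywise. For both laws, $S$ is thus a 1-Lipschitz image of a standard Gaussian vector.

A 1-Lipschitz function of such a vector has variance at most $1$. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$ (Boucheron et al., 2013). For fixed $Y$, this gives
$$
\mathbb P\Big(\Big|\,\|S-Y\|-\sqrt{LV+\|\mu-Y\|^2}\,\Big|>1+u\Big)\le2e^{-u^2/2}. \tag{10}
$$

**Nets.** Consider tensor trains of norm at most $L$, with $q$ cores and $n$ parameters in total. They have a 1-net of size at most $(3qL)^n$. To see this, orthogonalize the first $q-1$ cores. They then have operator norm at most $1$, and the last core has Frobenius norm at most $L$. Cover each of these balls at $1/(qL)$ times its radius, and replace the cores one at a time.

A best low-rank approximation of $S$ has norm at most $\|S\|$, because the feasible set is closed under scaling. Also $\mathbb P(\|S\|>L)\le1/L$ by Markov's inequality.

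**Part (a).** Take $q=m$ and $n\le mdr^2$. The logarithm of the net size is at most $Cm^2r^2$. Apply (10) with $u=C'mr$, and take a union bound over the net and over $r$. This gives the lower bound.

Taking $Y=\mu$ gives $\|S-\mu\|\le\sqrt{LV}+C\sqrt m$ with probability at least $1-1/L$. The upper bound then follows from Theorem 2.1.

**Part (b).** In the stated range, Theorem 2.3 and the same events give $\sqrt{\mathcal E_r(S)}\ge\sqrt V/2$ and $\|S-\mu\|\le2\sqrt{LV}$. Hence
$$
\sqrt{\mathcal E_r(\mu)}+\sqrt V\le\sqrt{\mathcal E_r(S)}+3\sqrt V\le7\sqrt{\mathcal E_r(S)} .
$$
Lemma B.4 and Theorem 2.3 give the claim.

**Part (c).** Use the net for rank-$r$ matrices at the middle cut, and add $0$ to it. Here $q=2$ and $n\le Cr\sqrt L$, so the logarithm of its size is at most $CL$. Let $\hat Y$ be the net point nearest to $S$. Since $\mathbb E\|S\|^4\le3L^2$, the event $\|S\|>L$ contributes at most $3$ to $\mathbb E\|S-\hat Y\|^2$. Thus
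$$
\delta:=\frac1L\,\mathbb E\|S-\hat Y\|^2\le2\,\mathbb E\,\mathcal E_r(S)+\frac CL .
$$
The Gaussian law maximizes entropy at a given second moment, so
$$
h(S)\le H(\hat Y)+h(S-\hat Y)\le CL+\tfrac L2\log(2\pi e\delta).
$$
On the other hand, $h(X)\ge0$ and Theorem 2.2 give
$$
h(S)\ge h(S\mid\Pi)=h(X)-H(\Pi)\ge-\kappa mL-CL .
$$
Therefore $\delta\ge ce^{-2\kappa m}=cL^{-\bar\alpha}$. Since $\bar\alpha<1$, the term $C/L$ is negligible for large $m$. ∎

### B.7 Proof of Corollary 2.5

Write $W=1_M\mu^\top+Z$. Concentration gives $\|Z\|^2=(1+o(1))MLV$ in probability.

For unit vectors $x,y$, the variable $x^\top Zy$ is a centered 1-Lipschitz function of a Gaussian vector. A union bound over $1/4$-nets of the two spheres gives $\|Z\|_{\rm op}^2\le CM$ with probability tending to one.

The best squared rank-$r$ error of $W$ lies between $\|Z\|^2-(r+1)\|Z\|_{\rm op}^2$ and $\|Z\|^2$. These agree to first order when $r=o(LV)$. ∎

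## C Benefits and limitations

The analysis has two practical benefits.

- The cores in Theorem 2.1 depend only on the shape and the input law. One set of cores serves every such tensor, with no decomposition at run time.
- Theorem 2.2 holds for every continuous i.i.d. input law, since $\Pi$ depends only on relative order.

It also has limitations.

- The upper and lower rank bounds differ by a factor $\log r$ in the exponent. The lower bound $e^{-Cr}$ is proved only for uniform entries.
- We have no closed form for $\alpha$. Between ranks $L^{(1-\alpha)/2}/m$ and $\sqrt L/m$, the error exponent is only confined to $[\alpha,\bar\alpha]$.
- We do not evaluate the constant in Theorem 2.2 or give a fast entropy coder. The saving at length 1024 may be much smaller than the asymptotic one.
- Trained weights are not i.i.d., and we report no experiments.
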